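# Local Minima and Exact Fit in High-dimensional Quantile Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For continuous data, a linear quantile regression fit is the only local minimizer of its objective, and it passes through exactly as many observations as it has parameters. We ask when these two properties survive a Tucker rank constraint. For Gaussian covariates, $d$ free parameters and $n$ observations, the threshold is $n\asymp d^2$, even in a small neighborhood of the true tensor. The transition is governed by one number $\kappa\asymp d/\sqrt n$, given explicitly by the scalar curvature of the Tucker manifold. When $\kappa\to0$, each property fails with probability asymptotic to $\kappa/\sqrt\pi$. When $\kappa$ has a finite limit, the expected number of local minimizers converges to an explicit series of Gaussian orthogonal ensemble integrals. When $d\ll n\ll d^2$, it is $\exp\{(1/2+o(1))\kappa^2\}$. Throughout the range $n\gg d$, all these minimizers have the same estimation error to first order.

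**Keywords:** Exact fit, Kac–Rice formula, Quantile regression, Spurious local minima, Tucker decomposition

## 1. Introduction

Linear quantile regression (Koenker and Bassett, 1978) is a linear program. For continuously distributed data its solution is unique, and the number of zero residuals equals the number of parameters. This exact fit property underlies simplex algorithms and the usual count of degrees of freedom (Li and Zhu, 2008). For tensor covariates, Lu, Zhu and Lian (2020) replaced the linear parameter space by the tensors of a given multilinear rank. They proved asymptotic normality of the global minimizer in fixed dimension, computed estimates by alternating linear quantile regressions, and used the dimension $d$ of the parameter space as the degrees of freedom. It is natural to ask whether their estimator still interpolates $d$ observations, and whether it is the only local minimizer near the truth.

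Existing landscape results suggest that a sample size of about $d$ should suffice. For smooth losses, the empirical risk inherits the nondegenerate critical points of the population risk once $n$ exceeds $d$ by a logarithmic factor (Mei et al., 2018). Noiseless least squares matrix sensing has no spurious local minima when $n\gtrsim d$ (Bhojanapalli et al., 2016). For the absolute loss with exact or sparsely corrupted measurements, the truth is a sharp minimizer with no other stationary point nearby (Charisopoulos et al., 2021), although this can fail if the rank is overspecified (Ma and Fattahi, 2023). With noise in every observation, Shen et al. (2022) showed that Riemannian subgradient descent attains the optimal statistical rate. Their result does not determine the number of local minimizers within the statistical error.

The closest work we know is Wang et al. (2026), who use Kac–Rice arguments to find spurious minimizers of a nonsmooth empirical risk near saddle points of the population risk. In our region the population risk has no stationary point other than the truth, and the extra minimizers come from the curvature of the parameter space. It is also classical that a nonlinear $\ell_1$ fit need not interpolate a full set of points (see Jittorntrum and Osborne, 1980), but that deterministic theory does not say how often this happens.

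Our method combines two known ideas. One is the sum over interpolated subsets that gives the finite sample density of a regression quantile (Koenker and Bassett, 1978). The other is the Kac–Rice count of critical points through random determinants (Fyodorov, 2004; Azaïs and Wschebor, 2009), applied to smooth empirical risks by Maillard et al. (2020) and Montanari and Saeed (2026). Our contributions are the following.

- We locate the threshold at $n\asymp d^2$. We find the limit of the expected number of local minimizers at the threshold and its exponential growth rate below it.
- Above the threshold we find, with the exact constant, the probability of a spurious local minimizer and the probability that the global minimizer interpolates fewer than $d$ observations. Consequently, no condition $n\ge Cd^2$ makes either probability vanish.
- We find the exact first-order estimation error of every stationary point near the truth, for all $n\gg d$.

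Section 2 sets up the model, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2. Model and local minimizers

### 2.1 Preliminaries

We write $\mathcal A_{(k)}$ for the mode-$k$ matricization of a tensor, $\times_k$ for the mode-$k$ product, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The tensors in $\mathbb R^{p_1\times\cdots\times p_K}$ of multilinear rank exactly $(r_1,\dots,r_K)$ form a smooth manifold $\mathbb M$ of dimension
$$d=r+\sum_{k=1}^K r_k(p_k-r_k),\qquad r=\prod_{k=1}^K r_k .$$
Each $\mathcal A\in\mathbb M$ can be written as $\mathcal G\times_1U_1\cdots\times_KU_K$ with $U_k^TU_k=I$. Put $\Lambda_k=(\mathcal G_{(k)}\mathcal G_{(k)}^T)^{1/2}$ and
$$S(\mathcal A)=\sum_{j\ne k}(p_j-r_j)(p_k-r_k)\|\mathcal G\times_j\Lambda_j^{-1}\times_k\Lambda_k^{-1}\|^2+2\sum_k(p_k-r_k)\Big(\frac r{r_k}-r_k\Big)\operatorname{tr}\Lambda_k^{-2},\tag{1}$$
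where the first sum is over ordered pairs. Lemma 1 shows that $S(\mathcal A)$ is the squared norm of the second fundamental form of $\mathbb M$. Since $\mathbb M$ has zero mean curvature (Heaton et al., 2020), its scalar curvature is $-S(\mathcal A)$.

### 2.2 Tucker tensor quantile regression

We observe $y_i=\langle\mathcal A_0,\mathcal X_i\rangle+\varepsilon_i$ for $i=1,\dots,n$, where $\mathcal A_0\in\mathbb M$ and the $\tau$th quantile of $\varepsilon_i$ is zero. With $\rho_\tau(u)=u(\tau-1\{u\le0\})$, let
$$L(\mathcal A)=\sum_{i=1}^n\rho_\tau(R_i(\mathcal A)),\qquad R_i(\mathcal A)=y_i-\langle\mathcal A,\mathcal X_i\rangle .$$
The estimator $\widehat{\mathcal A}$ of Lu et al. (2020) is any minimizer of $L$ over the tensors of multilinear rank at most $(r_1,\dots,r_K)$.

We study $L$ on $\mathbb B=\{\mathcal A\in\mathbb M:\|\mathcal A-\mathcal A_0\|<\delta\}$, where $\delta$ is any sufficiently small constant. A point is *stationary* if some subgradient of $L$ is normal to $\mathbb M$ there. Its *deficiency* is $d$ minus the number of its zero residuals, which is almost surely nonnegative. Let $M_q$ be the number of local minimizers of $L$ on $\mathbb B$ with deficiency $q$, and let $M=\sum_qM_q$. We count tensors, so the nonuniqueness of the Tucker factors plays no role.

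## 3. Theoretical properties

The dimensions and $\mathcal A_0$ may vary with $n$. We impose the following conditions, in which $c_0>0$ and $\tau\in(0,1)$ are fixed.

**C1.** The entries of the $\mathcal X_i$ are independent standard normal variables. The errors are i.i.d., independent of the covariates, and have a fixed law of the form $\varepsilon_i=\eta_i+\sigma\xi_i$. Here $\sigma>0$, $\xi_i\sim N(0,1)$, and $\eta_i$ is independent of $\xi_i$.

**C2.** The order $K\ge2$ and the ranks are fixed. The nonzero singular values of every $(\mathcal A_0)_{(k)}$ lie in $[c_0,1/c_0]$.

**C3.** $d\to\infty$, $d/n\to0$, and at least two of the $p_k$ exceed $c_0d$.

Condition C1 includes the covariate and error distributions simulated by Lu et al. (2020). It requires no moments of $\eta_i$, so the errors may be skewed and arbitrarily heavy tailed. Condition C2 keeps $\mathcal A_0$ away from tensors of lower rank. Condition C3 allows short modes, such as the color mode of an image.

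Let $f$ be the error density, and define
$$\omega^2=\frac{\tau(1-\tau)}{f(0)^2},\qquad \kappa_n^2=\frac{\omega^2S(\mathcal A_0)}{n}.\tag{2}$$
Under C2 and C3 we have $S(\mathcal A_0)\asymp d^2$, so $\kappa_n\asymp d/\sqrt n$.

Let $G_q$ be a $q\times q$ matrix from the Gaussian orthogonal ensemble, with variance $2$ on the diagonal and $1$ off it. Put $\Gamma_0=1$ and $\Gamma_q=E[\det(G_q)1\{G_q\succ0\}]$. For example, $\Gamma_1=1/\sqrt\pi$ and $\Gamma_2=(\sqrt2-1)/2$.

**Theorem 1** *Assume C1–C3.*

*(a) If $\kappa_n$ is bounded, then for each fixed $q\ge0$,*
$$EM_q=(1+o(1))\,e^{\kappa_n^2/2}\,\frac{\Gamma_q\kappa_n^q}{q!}.$$
*If $\kappa_n\to\kappa<\infty$, then $EM\to e^{\kappa^2/2}\sum_{q\ge0}\Gamma_q\kappa^q/q!$.*

*(b) If $\kappa_n\to\infty$, then $\log EM=(1/2+o(1))\kappa_n^2$.*

An expectation larger than one could be due to rare samples with many minimizers. The next theorem shows that the threshold also holds for probabilities, and that it affects the estimator itself.

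**Theorem 2** *Assume C1–C3. If $\kappa_n\to0$, then*
$$P(M\ge2)=(1+o(1))\frac{\kappa_n}{\sqrt\pi},\qquad P\big(\widehat{\mathcal A}\text{ has fewer than }d\text{ zero residuals}\big)=(1+o(1))\frac{\kappa_n}{\sqrt\pi}.$$
*Moreover, there is a constant $c_1>0$ such that both probabilities have lower limit at least $\kappa/2$ whenever $\kappa_n\to\kappa\in(0,c_1]$.*

The scale has a simple informal explanation. A minimizer of deficiency zero is a vertex of $L$ with $2d$ edges, and the smallest slope along these edges is of order $1/d$. An edge has length of order $1/n$. Because $\mathbb M$ is curved, the second derivative of $L$ along an edge is of order $\sqrt n$. A slope can therefore change sign within an edge as soon as $n^{-1/2}$ is comparable to $1/d$.

The parameter need not be small in ordinary problems. Take a $10\times10\times10$ tensor of rank one and unit norm, standard normal errors, $\tau=1/2$ and $n=1000$. Then $d=28$ and $S(\mathcal A_0)=486$, so $\kappa_n\approx0.87$.

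The extra minimizers do not harm estimation.

**Theorem 3** *Assume C1–C3. For each $\epsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-e^{-cd}$, every stationary point $\mathcal A\in\mathbb B$ satisfies*
$$(1-\epsilon)\frac{\omega^2d}{n}\le\|\mathcal A-\mathcal A_0\|^2\le(1+\epsilon)\frac{\omega^2d}{n}.$$

Under C1, $\omega^2d$ is the trace of the asymptotic covariance in Theorem 1 of Lu et al. (2020). Their fixed-dimensional error formula thus remains valid for all $n\gg d$, and for every stationary point in $\mathbb B$.

**Remark 1** The proof of Theorem 1(a) also evaluates the expected number of stationary points counted with the sign of their Hessian determinant. The limit is $e^{\kappa^2/2}\sum_q\kappa^qE\det(G_q)/q!$. Since $E\det G_{2j}=(-1)^j(2j-1)!!$ and the odd terms vanish, this equals $1$, the Euler characteristic of a ball. We do not use this identity, so it gives a separate check on the factor $e^{\kappa^2/2}$.

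## 4. Conclusion

Tucker quantile regression has two sample size scales. Its estimation error matches that of a linear quantile regression with $d$ parameters once $n\gg d$. The uniqueness and exact fit properties of the linear problem have their threshold at $n\asymp d^2$, and the constant in this transition is the scalar curvature of the model. The case $K=2$ covers low-rank matrix sensing with the absolute loss.

When $\kappa_n$ is not small, our counts are expectations. We have not proved that $M$ is large with high probability when $\kappa_n\to\infty$, and its typical growth rate may be smaller than the rate in Theorem 1(b). Non-Gaussian covariates and the sparse penalized estimator also remain open.

## Appendix A.

We rescale so that $\sigma=1$, identify tensors with vectors, and write $x_i$ for $\mathcal X_i$. The positive constants $c$ and $C$ may differ between occurrences. They do not depend on $n$ or on the $p_k$, and outside Lemma 2 they do not depend on $\delta$. Throughout, $n$ is large and $\beta=d/\sqrt n\asymp\kappa_n$. Note that $\beta^2=o(d)$. The standard concentration and Gaussian process inequalities we use are in Vershynin (2018).

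### A.1 Notation

Fix $\mathcal A\in\mathbb B$, with tangent space $T$ and second fundamental form $\mathrm{II}$. For $\nu\in T^\perp$, define the symmetric operator $W_\nu$ on $T$ by $u^TW_\nu u'=\langle\nu,\mathrm{II}(u,u')\rangle$. Split $x_i=z_i+x_i^\perp$ and $\Delta=\mathcal A-\mathcal A_0=\Delta_T+\Delta_\perp$ into tangent and normal parts. Put
$$t=\|\Delta\|,\quad a=\|\Delta_T\|,\quad b=\|\Delta_\perp\|,\quad v=1+t^2,\quad \theta=d/n+t^2 .$$
Lemma 1 gives $b\le Ct^2$. Let $\mathbb B_0=\{\mathcal A\in\mathbb B:t^2\le4\omega^2d/n\}$. On this set $\sqrt n\theta\le C\beta$.

Stationarity means that $\nu=\sum_iw_ix_i\in T^\perp$ for some multipliers $w_i\in\partial\rho_\tau(R_i)$. Let $I$ be the set of indices with zero residual, and let $Z$ be the matrix with rows $z_i$, $i\in I$. Let $H$ be the quadratic form $-W_\nu$ restricted to $\ker Z$. A form on the zero space is taken to be positive definite with determinant one.

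Write $g_i=\xi_i-\langle x_i,\Delta\rangle\sim N(0,v)$. Then $R_i=\eta_i+g_i$, and we denote its density by $f_t$. Given $(g_i,R_i)$,
$$x_i\sim N(-g_i\Delta/v,\ \mathrm{Id}-\Delta\Delta^T/v).\tag{3}$$

For $0\le q\le d$, put $m=d-q$ and $I=\{1,\dots,m\}$. Define a law $P^0$ for the data and the multipliers in two stages.

1. Draw independent triples $\mathcal F=(g_i,R_i,w_i)_{i\le n}$. For $i>m$, the pair $(g_i,R_i)$ has its original law and $w_i=\tau-1\{R_i\le0\}$. For $i\le m$, the pair is conditioned on $R_i=0$, and $w_i$ is independently uniform on $(\tau-1,\tau)$.
2. Draw the $x_i$ independently from (3), and condition them on $\sum_iw_iz_i=0$.

For $i\le m$, the law of $-g_i$ is that of $\eta_i$ reweighted by $e^{-\eta_i^2/(2v)}$. Hence all the $g_i$ are uniformly sub-Gaussian.

Let $s^2=\sum_iw_i^2\in[cn,n]$ and $\ell=\sum_iw_ig_i$. Before the conditioning in the second stage, the density of $\sum_iw_iz_i$ at zero, given $\mathcal F$, is
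$$\Phi=(2\pi s^2)^{-d/2}\Big(\frac v{1+b^2}\Big)^{1/2}\exp\Big\{-\frac{\ell^2}{2s^2}\Big(\frac{t^2}{v}-\frac{b^2}{1+b^2}\Big)\Big\}.\tag{4}$$
Let $\bar\ell$ be $\ell$ truncated to $[0,2nf(0)]$, let $\Omega=\{\ell=\bar\ell\}$, and let $\bar\Phi$ be (4) with $\bar\ell$ in place of $\ell$. Define
$$\lambda_q(\mathcal A)=\binom nm f_t(0)^mE^0[\bar\Phi\det(ZZ^T)].$$
Let $P_{\mathcal A,q}$ be the probability law obtained by reweighting $P^0$ with $\bar\Phi\det(ZZ^T)$. Finally, let $\lambda^\flat(t)$ be the value of $\lambda_0$ when $\mathbb M$ is replaced by a linear space of dimension $d$, so that $b=0$.

We prove the theorems first. The supporting lemmas follow in Section A.5.

### A.2 Proof of Theorem 1

By Lemma 4,
$$EM_q=\int_{\mathbb B}\lambda_q\,E_{\mathcal A,q}[\det(H)1\{H\succ0\}1_\Omega]\,d\mathcal A,$$
up to errors whose sum over $q$ is at most $e^{-cn}$. For $q\ge1$, Lemmas 3(c) and 5(b) give
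$$\lambda_qE_{\mathcal A,q}[|\det H|1_\Omega]\le\lambda_0\Big(\frac{C\beta}{\sqrt q}\Big)^q\Big(1+\frac{\sqrt n\theta}q\Big)^q\le\lambda_0\Big(\frac{C\beta}{\sqrt q}\Big)^qe^{\sqrt n\theta}.\tag{5}$$

*(a)* Suppose $\beta$ is bounded. The case $q=0$ follows from Lemmas 4 and 6. For $q\ge1$, Lemma 6 shows that the integral of (5) over $\mathbb B$ is at most $(C\beta/\sqrt q)^q$, which is summable. For fixed $q$, the integral over $\mathbb B\setminus\mathbb B_0$ is $o(\beta^q)$. On $\mathbb B_0$ we have
$$\lambda_q=(1+o(1))\frac{\lambda_0}{q!}\Big(\frac d{nf(0)}\Big)^q,\qquad\int_{\mathbb B_0}\lambda_0=(1+o(1))e^{\kappa_n^2/2}.$$
Lemma 3(c) gives uniform integrability of $n^{-q/2}\det(H)1_\Omega$. It therefore suffices to prove that, along any sequence $\mathcal A\in\mathbb B_0$,
$$\frac{d\,H}{\sqrt{n\tau(1-\tau)S(\mathcal A_0)}}\Rightarrow G_q\quad\text{under }P_{\mathcal A,q},\tag{6}$$
where $H$ is written in a uniformly random orthonormal basis $u_1,\dots,u_q$ of $\ker Z$.

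The law of this basis is invariant under orthogonal maps of $T$ that fix $\Delta_T$. By Lemma 3(b), its components along $\Delta_T/a$ are $o_p(1)$. Taking the polar decomposition of the remaining components, we can couple the basis to $q$ independent $N(0,\mathrm{Id}/d)$ vectors with error $o_p(1)$. Lemma 1 then gives
$$\langle\mathrm{II}(u_i,u_j),\mathrm{II}(u_k,u_l)\rangle=\frac{S(\mathcal A_0)}{d^2}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+o_p(1).$$
It also gives $u_i^TW_{\Delta_\perp}u_j=o_p(b)$, because $W_{\Delta_\perp}$ has trace zero and Frobenius norm at most $Cb$.

By Lemma 3(a), $H$ is Gaussian given $\mathcal F$ and the basis. Its entries have mean $o_p(nb)=o_p(\sqrt n)$. Their covariances are $s^2$ times the inner products above, up to $O(nb^2)$. Finally, $s^2/n\to\tau(1-\tau)$ in probability and $P_{\mathcal A,q}(\Omega)\to1$, by Lemma 5(d). This proves (6).

*(b)* Lemma 6 gives $EM\ge EM_0=\exp\{(1/2+o(1))\kappa_n^2\}$. For the upper bound put $x=\sqrt n\theta\ge\beta$. Lemma 5(b) and the second inequality of Lemma 3(c) give
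$$\sum_{q\ge1}\lambda_qE_{\mathcal A,q}[\det(H)1\{H\succ0\}1_\Omega]\le\lambda_0\sum_{q\ge1}\Big\{\Big(\frac{Cx}q\Big)^q+\Big(\frac{Cx^{4/3}}q\Big)^{3q/2}\Big\}\le\lambda_0e^{C(1+x^{4/3})}.$$
On $\mathbb B_0$ the last factor is $e^{o(\kappa_n^2)}$. The rest of $\mathbb B$ contributes $o(1)$ by Lemma 6(a). ∎

### A.3 Proof of Theorem 2

Suppose $\kappa_n\to0$, and write $\kappa'=\kappa_n/\sqrt\pi$. Theorem 1(a), the bound (5) and Lemma 6 give
$$\int_{\mathbb B}\lambda_0\le1+o(\kappa'),\qquad\int_{\mathbb B_0}\lambda_0\to1,\qquad\sum_{q\ge1}EM_q=(1+o(1))\kappa'.\tag{7}$$
By Lemma 2, outside an event of probability $O(\sqrt{d/n})=o(\kappa')$, global minimizers exist and all lie in $\mathbb B$. Hence
$$P(M\ge2)\le EM-P(M\ge1)\le(1+o(1))\kappa'.$$
The last relation in (7) gives the same upper bound for the probability that $\widehat{\mathcal A}$ has positive deficiency.

For the lower bounds, let $\mathcal E_1$ be the event that $\mathbb B$ contains a local minimizer other than $\mathcal A$. Let $\mathcal E_2$ be the event that $\mathcal A$ is not a global minimizer. Lemma 7 shows that, uniformly on $\mathbb B_0$,
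$$P_{\mathcal A,0}(\mathcal E_1)\ge(2-o(1))\kappa',\qquad P_{\mathcal A,0}(\mathcal E_2)\ge(1-o(1))\kappa'.\tag{8}$$
Apply Lemma 4 to the minimizers of deficiency zero for which $\mathcal E_1$ fails. With (7), this gives
$$P(M=1)\le\int_{\mathbb B}\lambda_0\{1-P_{\mathcal A,0}(\mathcal E_1)\}\,d\mathcal A+e^{-cn}+\sum_{q\ge1}EM_q\le1-(1-o(1))\kappa'.$$
Since $P(M=0)=o(\kappa')$, the first assertion follows. In the same way, the probability that some global minimizer in $\mathbb B$ has deficiency zero is at most
$$\int_{\mathbb B}\lambda_0\{1-P_{\mathcal A,0}(\mathcal E_2)\}\,d\mathcal A+e^{-cn}\le1-(1-o(1))\kappa'.$$
This proves the second assertion.

If no $c_1$ existed, there would be sequences of models violating the final assertion whose limits $\kappa$ tend to zero. A diagonal sequence would satisfy C1–C3 and $\kappa_n\to0$, with one of the two probabilities at most $0.55\kappa_n$. This is impossible, because $1/\sqrt\pi>0.56$. ∎

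### A.4 Proof of Theorem 3

The sum of $\lambda_0$ and the bounds (5) over $q\ge1$ is at most $\lambda_0e^{C(1+n\theta^2)}$. By Lemmas 4 and 6(a), the expected number of stationary points with $|nt^2/(\omega^2d)-1|>\epsilon$ is at most $e^{-c(\epsilon)d}$. Markov's inequality completes the proof. ∎

### A.5 Supporting lemmas

Lemmas 1 and 2 describe the geometry and localize the estimator. Lemmas 3 and 4 establish the counting formula, and Lemmas 5 and 6 evaluate it. Lemma 7 is needed only for Theorem 2.

**Lemma 1** *Within a constant distance of any $\mathcal A\in\mathbb B$, the manifold is a graph $\{\mathcal A+u+h(u):u\in T\}$, where $h$ takes values in $T^\perp$. We have $h(0)=0$, $Dh(0)=0$ and $D^2h(0)=\mathrm{II}$, and the operator norms of $D^2h$ and $D^3h$ are at most $C$. The tensors $u$, $h(u)$, $Dh(u)u'$ and $\mathrm{II}(u,u')$ have bounded multilinear ranks. For an orthonormal basis $(e_i)$ of $T$,*
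$$\sum_i\mathrm{II}(e_i,e_i)=0,\qquad\sum_{i,j}\|\mathrm{II}(e_i,e_j)\|^2=S(\mathcal A)=S(\mathcal A_0)+O(d^2t),\qquad\|W_\nu\|_F\le C\|\nu\|.$$
*For independent $u_i\sim N(0,\mathrm{Id}/d)$ in $T$,*
$$\langle\mathrm{II}(u_i,u_j),\mathrm{II}(u_k,u_l)\rangle=d^{-2}S(\mathcal A)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+O_p(d^{-1/2}).$$

**Proof.** Rotate each mode so that $\mathcal A$ has leading block $\mathcal G$ and vanishes elsewhere. Nearby points of $\mathbb M$ have the form
$$\mathcal C\times_1\binom{\mathrm{Id}}{V_1}\cdots\times_K\binom{\mathrm{Id}}{V_K}.$$
The tangent space has orthonormal coordinates $u=(\dot{\mathcal G},Y_1,\dots,Y_K)$. Here $\dot{\mathcal G}$ is the leading block, and $Y_k\Lambda_k^{-1}\mathcal G_{(k)}$ is the matricized block that is nonleading in mode $k$ only. The point whose displacement has tangent projection $u$ is given by
$$\mathcal C=\mathcal G+\dot{\mathcal G},\qquad V_k=Y_k\Lambda_k(\mathcal C_{(k)}\mathcal G_{(k)}^T)^{-1}.$$
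This map is composed of bounded multilinear maps and inverses of well-conditioned $r_k\times r_k$ matrices, so its derivatives are bounded independently of the $p_k$. The product rule gives the rank bounds.

The quadratic part $\mathrm{II}(u,u)/2$ consists of the mutually orthogonal blocks
$$\mathcal G\times_jY_j\Lambda_j^{-1}\times_kY_k\Lambda_k^{-1}\quad(j<k),\qquad Y_k\Lambda_k^{-1}\dot{\mathcal G}_{(k)}(\mathrm{Id}-\Pi_k),$$
where $\Pi_k$ projects onto the row space of $\mathcal G_{(k)}$. Each block is bilinear in two different groups of coordinates, so the trace vanishes. Summing squared norms over pairs of coordinate vectors gives (1). Each entry of $W_\nu$ is a linear combination, with bounded coefficients, of boundedly many entries of $\nu$. Each entry of $\nu$ occurs boundedly often, so $\|W_\nu\|_F\le C\|\nu\|$.

The nearby point has core $\mathcal C\times_1(\mathrm{Id}+V_1^TV_1)^{1/2}\cdots\times_K(\mathrm{Id}+V_K^TV_K)^{1/2}$, so (1) shows that $S/d^2$ is Lipschitz. In the final assertion, the mean follows from Wick's formula and the vanishing trace. The variance is $O(1/d)$ by the Gaussian Poincaré inequality. ∎

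Let $\mathcal K$ be the set of tensors of norm at most one whose multilinear ranks are bounded by a sufficiently large constant. Its $\epsilon$-covering number is at most $(C/\epsilon)^{Cd}$ (Rauhut et al., 2017). By the Dudley and Chevet inequalities, a standard Gaussian matrix $\Xi$ with $j$ rows satisfies
$$E\sup_{\mathcal B\in\mathcal K}\|\Xi\mathcal B\|\le C(\sqrt j+\sqrt d).\tag{9}$$

**Lemma 2** *With probability $1-O(\sqrt{d/n})$, global minimizers exist and all lie in $\mathbb B$. The same holds when $\mathbb M$ is a linear space of dimension $d$.*

**Proof.** The expectation of $L(\mathcal A_0+\Delta)-L(\mathcal A_0)$ depends only on $\|\Delta\|$, and is at least $c(\delta)n$ when $\|\Delta\|=\delta$. By symmetrization, contraction and (9), the expected supremum of the centered process over $\Delta\in\delta\mathcal K$ is $O(\sqrt{nd})$. With the stated probability, the difference is therefore positive for every such $\Delta$ of norm $\delta$. By convexity it remains positive further along each ray. The tensors of rank at most $(r_1,\dots,r_K)$ within distance $\delta$ of $\mathcal A_0$ form a compact set, which lies in $\mathbb M$ by C2. This proves the claim. The linear case is the same. ∎

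**Lemma 3** *The following hold under $P^0$. Parts (a) and (c) also hold under $P_{\mathcal A,q}$.*

*(a) Let $\Sigma_\perp=\mathrm{Id}-\Delta_\perp\Delta_\perp^T/(1+b^2)$ on $T^\perp$. Given $\mathcal F$ and all the $z_i$, the $x_i^\perp$ are independent, and*
$$x_i^\perp\sim N\Big(-\frac{g_i+\langle z_i,\Delta_T\rangle}{1+b^2}\Delta_\perp,\ \Sigma_\perp\Big),\qquad\nu\sim N\Big(-\frac{\ell\Delta_\perp}{1+b^2},\ s^2\Sigma_\perp\Big).$$

*(b) $E^0[\det(ZZ^T)\mid\mathcal F]=\chi\,d!/q!$, where $\chi\ge1/2$ and $|\chi-1|\le C\theta(1+\|g_I\|^2/d+\ell^2/n^2)$. Under $P_{\mathcal A,q}$, the projection of $\Delta_T/a$ onto $\ker Z$ has expected squared norm at most $2q/d$.*

*(c) Given $\mathcal F$ and all the $z_i$, for $q\ge1$,*
$$\{E(\det H)^2\}^{1/2}\le C^q\Big(\sqrt{nq}+\frac{|\ell|b}{\sqrt q}\Big)^q,\qquad E[\det(H)1\{H\succ0\}]\le C^q\Big(\sqrt n+\frac{|\ell|b}{\sqrt q}\Big)^q .$$
*On $\Omega$ we have $|\ell|b\le Cn\theta$.*

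**Proof.** Part (a) follows by Gaussian conditioning from $g_i+\langle z_i,\Delta_T\rangle=\xi_i-\langle x_i^\perp,\Delta_\perp\rangle$. The constraint and the reweighting involve only $\mathcal F$ and the $z_i$.

For (b), conditioning on $\sum_iw_iz_i=0$ multiplies the matrix of tangent components by $\mathrm{Id}-ww^T/s^2$. Thus, given $\mathcal F$,
$$Z\overset d=\Sigma_I^{1/2}\Xi\Sigma_T^{1/2}-\mu\Delta_T^T,\tag{10}$$
where $\Xi$ is standard Gaussian and
$$\Sigma_I=\mathrm{Id}-w_Iw_I^T/s^2,\qquad\Sigma_T=\mathrm{Id}-\Delta_T\Delta_T^T/v,\qquad\mu=(g_I-w_I\ell/s^2)/v.$$
Take $\Delta_T/a$ as the first coordinate vector. Then $\Sigma_I^{-1/2}Z=(\zeta,\Xi')$, where $\Xi'$ is standard Gaussian and independent of the column $\zeta$. In the Cauchy–Binet expansion, the squared minors omitting $\zeta$ have total expectation $q(d-1)!/q!$. Those containing $\zeta$ have total expectation $E\|\zeta\|^2(d-1)!/q!$. Hence
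$$\chi=\det(\Sigma_I)\Big\{1-\frac{ma^2}{dv}+\frac{a^2}d\|\Sigma_I^{-1/2}\mu\|^2\Big\},$$
which gives both bounds on $\chi$. The squared norm of the projection is $\det(\Xi'\Xi'^T)/\det(\zeta\zeta^T+\Xi'\Xi'^T)$. Its reweighted conditional mean is $q\det(\Sigma_I)/(d\chi)\le2q/d$.

For (c), the linear map $\nu\mapsto H$ has norm at most $C$ when $H$ is given the Frobenius norm. Each entry of $H$ has variance at most $Cn$. By Gaussian concentration, the $L^{2q}$ norm of $\|H\|_F$ is at most $C(q\sqrt n+|\ell|b)$. The first bound follows from $|\det H|\le(\|H\|_F/\sqrt q)^q$. Next, $\operatorname{tr}H$ is Gaussian, with absolute mean at most $C\sqrt q|\ell|b$ and variance at most $Cnq$. The second bound follows because $\det H\le(\operatorname{tr}H/q)^q$ when $H\succ0$. ∎

**Lemma 4** *Almost surely, at every stationary point, $Z$ has full row rank, $H$ is nonsingular, and $w_i\in(\tau-1,\tau)$ for $i\in I$. Every local minimizer is stationary. A stationary point with these three properties is a local minimizer exactly when $H\succ0$.*

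*Let $\Upsilon\in[0,1]$ be a function of $\mathcal A$ and the data that is symmetric in the observations. Then*
$$E\sum_{\substack{\mathcal A\in\mathbb B\ \mathrm{stationary}\\ \mathrm{with\ deficiency}\ q}}\Upsilon=\int_{\mathbb B}\lambda_qE_{\mathcal A,q}[|\det H|\,\Upsilon\,1_\Omega]\,d\mathcal A+\mathrm{err}_q,\qquad\sum_q|\mathrm{err}_q|\le e^{-cn}.$$
*Also, $EM_0=\int_{\mathbb B}\lambda_0+O(e^{-cn})$, and*
$$1-o(1)\le\int_{u\in\mathbb R^d,\ \|u\|<\delta}\lambda^\flat(\|u\|)\,du\le1+e^{-cn}.\tag{11}$$

**Proof.** Let $X_I$ have rows $x_i$, $i\in I$. By Sard's theorem, $\varepsilon_I$ is almost surely a regular value of $\mathcal A\mapsto X_I(\mathcal A-\mathcal A_0)$, for every $I$. Thus $Z$ has full row rank, $|I|\le d$, and the multipliers are unique.

Fix $I$, values $w_i\in\{\tau-1,\tau\}$ for $i\notin I$, and an index $j\notin I$. Condition on all covariates and errors except $(\varepsilon_I,x_j)$. The solutions of $R_I=0$ and $\sum_iw_ix_i=\nu\in T^\perp$ are the preimages of $(\varepsilon_I,x_j)$ under
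$$(\mathcal A,\nu,w_I)\mapsto\Big(X_I(\mathcal A-\mathcal A_0),\ w_j^{-1}\big(\nu-\sum_{i\ne j}w_ix_i\big)\Big).$$
This is a smooth map between manifolds of equal dimension. With $p=\prod_kp_k$, its Jacobian with respect to $d\mathcal A\,d\nu\,dw_I$ is
$$|w_j|^{-p}\left|\det\begin{pmatrix}-W_\nu&-Z^T\\Z&0\end{pmatrix}\right|=|w_j|^{-p}\det(ZZ^T)|\det H|.$$
The critical values form a null set. So does the image of the set where some $w_i$, $i\in I$, is an endpoint. This proves the other two almost sure properties.

Now apply the area formula. As weight, take the density of $(\varepsilon_I,x_j)$ times $\Upsilon$ times the indicator that the residual signs agree with the chosen $w_i$. Integration over $\nu$, with the factor $|w_j|^{-p}$, evaluates the joint density on $\sum_iw_iz_i=0$. The density of $\varepsilon_I$ is evaluated on $R_I=0$. Summing over the signs and over $I$ shows that the required expectation is exactly
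$$\binom nm\int_{\mathbb B}f_t(0)^mE^0[\Phi\det(ZZ^T)|\det H|\Upsilon]\,d\mathcal A.\tag{12}$$

Gaussian convolution gives $f_t(0)=f(0)+O(t^2)$ and $P(R_i\le0)=\tau+O(t^2)$. For $i>m$, integration by parts gives $E^0w_ig_i=vf_t(0)$. Therefore
$$E^0s^2=n\tau(1-\tau)(1+O(\theta)),\qquad E^0\ell=nf(0)(1+O(\theta)),\tag{13}$$
and $P^0(\Omega^c)\le e^{-cn}$. We also have
$$\max(\Phi,\bar\Phi)\le(C/n)^{d/2},\qquad\binom nm\frac{d!}{q!}\le2^dn^m,\qquad\operatorname{vol}(\mathbb B)\le(C/d)^{d/2}.$$
The moments of $\ell$ satisfy $E^0(n+|\ell|)^{4q}\le(Cn)^{4q}$. By Lemma 3 and Hölder's inequality, the contribution of $\Omega^c$ to (12), summed over $q$, is at most $(Cn/d)^{d/2}e^{-cn}$. The same bound holds with $\bar\Phi$ in place of $\Phi$. Since $d/n\to0$, the counting formula follows.

At a local minimizer, the convex function $L$ has nonnegative derivatives in all tangent directions. The point therefore minimizes $L$ on $\mathcal A+T$, and so it is stationary. For $\mathcal A'=\mathcal A+u+h(u)$ near a stationary point,
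$$L(\mathcal A')-L(\mathcal A)=\sum_{i\in I}\{\rho_\tau(R_i(\mathcal A'))-w_iR_i(\mathcal A')\}-\tfrac12u^TW_\nu u+O(\|u\|^3).$$
Restricting to $R_I=0$ shows that $H\succeq0$ is necessary for a local minimum. With interior multipliers, the sum is at least a positive multiple of $\|R_I(\mathcal A')\|$. Locally it therefore exceeds any fixed multiple of $\|R_I(\mathcal A')\|^2=\|Zu\|^2+O(\|u\|^3)$. It follows that $H\succ0$ is sufficient. In particular, every stationary point of deficiency zero is a strict local minimizer, which gives the formula for $EM_0$.

In the linear case $W_\nu=0$, so all stationary points have deficiency zero. By convexity there is exactly one. Lemma 2 now gives (11). ∎

**Lemma 5** *The following hold uniformly in $\mathcal A\in\mathbb B$ and $q$.*

*(a) $\lambda^\flat(t)\le C\varphi(t)e^{Cn\theta^2}$, where $\varphi(t)=\{n/(2\pi\omega^2)\}^{d/2}e^{-nt^2/(2\omega^2)}$.*

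*(b) $\lambda_q=\binom dq(nf(0))^{-q}\lambda_0\,e^{O((q+1)\theta)}$.*

*(c) $\lambda_0\le\lambda^\flat(t)e^{Cn\theta^2}$. On $\mathbb B_0$, $\lambda_0=\lambda^\flat(t)\exp\{nb^2/(2\omega^2)+o(1+\beta^2)\}$.*

*(d) On $\mathbb B_0$, the density of $\mathcal F$ under $P_{\mathcal A,q}$ relative to $P^0$ is bounded in $L^2$ if $\beta$ is bounded. If $\beta\to0$ and $q=0$, it tends to one in $L^2$, also conditionally on $(w_1,w_2)$ and uniformly in their values.*

**Proof.** The function $\log\bar\Phi$ is $C\theta$-Lipschitz in $(s^2,\ell)$. Deleting the $i$th term from both sums therefore changes it by at most $C\theta(1+|g_i|)$, and leaves a variable independent of the $i$th triple. This has two consequences. First, switching one triple between its two possible laws multiplies $E^0\bar\Phi$ by $e^{O(\theta)}$. Second, each $g_i$ has bounded second moment after reweighting by $\bar\Phi$. Lemma 3(b) then gives
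$$\lambda_q=\binom dq\frac{n!}{(n-m)!}f_t(0)^m\,E^0[\bar\Phi]\,e^{O(\theta)}.\tag{14}$$
Switching $q$ triples proves (b).

Let $\Phi_*$ be the value of $\bar\Phi$ at $(E^0s^2,E^0\ell)$. Both sums have sub-Gaussian fluctuations of order $\sqrt n$. Hence, for every fixed $j$,
$$E^0\exp\{j|\log(\bar\Phi/\Phi_*)|\}\le\exp\{C_j(\sqrt n\theta+n\theta^2)\}.\tag{15}$$
This bound also holds conditionally on $(w_1,w_2)$. Substituting (13) and (15) into (14) proves (a). The density in (d) is $\bar\Phi\chi/E^0[\bar\Phi\chi]$, so (15) and Lemma 3(b) prove (d).

For the same $t$, the law of $\mathcal F$ under $P^0$ is the same in the curved and linear problems. By (4) and (14),
$$\frac{\lambda_0}{\lambda^\flat(t)}=e^{O(\theta)}\,\widetilde E\exp\Big\{\frac{\bar\ell^{\,2}b^2}{2s^2(1+b^2)}\Big\},$$
where $\widetilde E$ uses the law reweighted by the linear version of $\bar\Phi$. The exponent lies in $[0,Cn\theta^2]$, and $\theta\le n\theta^2$. This gives the first claim in (c).

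On $\mathbb B_0$, the ratio $\bar\ell^{\,2}/(ns^2)$ is within any fixed $\epsilon$ of $\omega^{-2}$, except with probability $e^{-c(\epsilon)n}$. By (15) and $\beta^2=o(n)$, this remains true after reweighting. The second claim follows. ∎

**Lemma 6** *(a) Fix $C_1$ and take $\delta$ small enough. For every $\epsilon>0$, the integral of $\lambda_0e^{C_1n\theta^2}$ over $\{\mathcal A\in\mathbb B:|nt^2/(\omega^2d)-1|>\epsilon\}$ is at most $e^{-c(\epsilon)d}$.*

*(b) $\int_{\mathbb B_0}\lambda_0=\exp\{\kappa_n^2/2+o(1+\kappa_n^2)\}$.*

*(c) If $\beta\to0$, then $\int_{\mathbb B}\lambda_0\le1+C\beta^2$.*

**Proof.** Use the graph at $\mathcal A_0$, with $u=\varrho\mathbf e$ and $\|\mathbf e\|=1$. Then $t^2=\varrho^2+\|h(\varrho\mathbf e)\|^2$ increases with $\varrho$, and $dt/d\varrho=1+O(t^2)$. The volume element of the graph is $\det(\mathrm{Id}+Dh^TDh)^{1/2}du$. Taylor expansion gives $d\mathcal A=e^Jt^{d-1}dt\,d\mathbf e$, where
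$$J=\frac{t^2}2\|\mathrm{II}(\mathbf e,\cdot)\|_F^2-\frac{d\,t^2}8\|\mathrm{II}(\mathbf e,\mathbf e)\|^2+O(d\,t^3+t^2).$$
In particular, $|J|\le Cn\theta^2$. Since $u+Dh(u)u$ is tangent at $\mathcal A$, the vector $\Delta_\perp$ is the normal projection of $h(u)-Dh(u)u$. Hence
$$b=\frac{t^2}2\|\mathrm{II}(\mathbf e,\mathbf e)\|+O(t^3).$$

Under the probability measure $\varphi(t)t^{d-1}dt\,d\mathbf e$, the direction $\mathbf e$ is uniform and $V=nt^2/\omega^2$ has the $\chi_d^2$ law. For small $\delta$, any prescribed multiple of $n\theta^2$ is at most $C\beta^2+V/16$ on $\mathbb B$. Moreover,
$$E[e^{V/8}1\{V>4d\}]\le e^{-d/2}Ee^{V/4}=(2/e)^{d/2}.\tag{16}$$
On $\{V\le4d\}$ we have $n\theta^2\le C\beta^2=o(d)$. Lemma 5 and chi-squared concentration now prove (a).

For (b), the functions $\|\mathrm{II}(\mathbf e,\cdot)\|_F^2/d$ and $\|\mathrm{II}(\mathbf e,\mathbf e)\|^2$ are $C$-Lipschitz on the sphere. By Lemma 1, their means are $S(\mathcal A_0)/d^2$ and $2S(\mathcal A_0)/\{d(d+2)\}$. Consider the part of $\mathbb B_0$ where either function, or $V/d$, differs from its mean by more than $\epsilon$. By concentration and Lemma 5, it has mass at most $Ce^{C\beta^2-c(\epsilon)d}=o(1)$, under both $\lambda_0\,d\mathcal A$ and $\lambda^\flat t^{d-1}dt\,d\mathbf e$. On the remaining part,
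$$J=\frac{\kappa_n^2}4+O(\epsilon\beta^2)+o(\beta^2),\qquad\frac{nb^2}{2\omega^2}=\frac{\kappa_n^2}4+O(\epsilon\beta^2)+o(\beta^2).$$
By (11) and (16), this part has $\lambda^\flat$-mass $1+o(1)$. Apply Lemma 5(c) and let $\epsilon\downarrow0$.

For (c), use (11), Lemma 5 and $e^x-1\le xe^x$ to obtain
$$\int_{\mathbb B}\lambda_0\le1+e^{-cn}+CE[n\theta^2e^{Cn\theta^2}1\{t<\delta\}].$$
Since $n\theta^2=\beta^2(1+\omega^2V/d)^2$, splitting at $V=4d$ and using (16) bounds the expectation by $C\beta^2$. ∎

**Lemma 7** *If $\beta\to0$, then (8) holds uniformly on $\mathbb B_0$.*

**Proof.** Take any sequence $\mathcal A\in\mathbb B_0$. Passing to a subsequence, assume that $2\tau(1-\tau)S(\mathcal A_0)/d^2\to\sigma_*^2>0$. Fix $x>0$, and condition $P_{\mathcal A,0}$ on $\tau-w_1=x/\sqrt n$. We follow the edge on which the first residual becomes positive, and examine the vertex at its other end.

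*Step 1: the law of $Z$.* Let $Q$ be the standard Gaussian law on $d\times d$ matrices, reweighted by $\det(Z)^2/d!$. It is invariant under left and right orthogonal transformations. Its entries are uncorrelated, with variance $1+2/d$.

In (10), the matrices $\Sigma_I$ and $\Sigma_T$ are rank-one perturbations of the identity of size $O(d/n)$. The mean has Frobenius norm $O_p(\beta)$. Under $Q$, the log likelihood ratio of (10) to the standard Gaussian law is therefore $O_p(\beta+\beta^2)$. Also $\chi\to1$ in probability. By Scheffé's lemma and Lemma 5(d), we may assume that $\mathcal F$ has its conditional $P^0$ law and that $Z\sim Q$ independently, at a cost of $o(1)$ in total variation. We leave the conditional law of all other variables unchanged.

Under $Q$, the distance $\alpha_l$ from row $l$ to the span of the other rows has the $\chi_3$ law. Thus
$$\|Z^{-1}e_l\|=\alpha_l^{-1},\qquad E\alpha_l^{-1}=\sqrt{2/\pi},\qquad E\alpha_l^{-2}=1,\qquad\|Z^{-1}\|_F=O_p(\sqrt d).$$
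The edge direction $u=-\alpha_1Z^{-1}e_1$ is uniform on the unit sphere and independent of $\alpha_1$.

*Step 2: the length and curvature of the edge.* Given $(\mathcal F,Z)$, the other tangent components can be written as
$$z_j=z_j^0-w_j\frac{\sum_{i>d}w_iz_i^0+Z^Tw_I}{\sum_{i>d}w_i^2},\qquad j>d,\tag{17}$$
with independent $z_j^0\sim N(-g_j\Delta_T/v,\Sigma_T)$. Since $t\sqrt{\log n}\to0$, we have $\max_{j>d}|\langle z_j,u\rangle-\gamma_j|=o_p(1)$. Here the $\gamma_j$ are independent standard normal variables, independent of $(\mathcal F,Z)$.

The points $(nR_j,\langle z_j,u\rangle)$, $j>d$, therefore converge to a Poisson process of intensity $f(0)\,dR\otimes N(0,1)$. For fixed $B$, the expected number of $j$ with $B'<n|R_j|\le B(|\gamma_j|+1)$ tends to zero as $B'\to\infty$, uniformly in $n$. Hence the positive ratios $nR_j/\langle z_j,u\rangle$ converge to a Poisson process of rate $f(0)\sqrt{2/\pi}$.

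Let $D_n$ be the smallest positive ratio, attained at $j_*$. The variables $n|R_{j_*}|$ and $|\langle z_{j_*},u\rangle|$, and their reciprocals, are $O_p(1)$. The quantity
$$\min_{j>d,\ j\ne j_*}\operatorname{sign}(R_j)\{nR_j-D_n\langle z_j,u\rangle\}\tag{18}$$
is positive and bounded away from zero in probability.

Put $Y_n=u^TW_\nu u/\sqrt n$. Lemmas 1 and 3(a), together with $|\ell|b=O_p(d)=o_p(\sqrt n)$, give
$$(\alpha_1,D_n,Y_n)\Rightarrow(\alpha,D,Y).$$
The three limits are independent, with $\alpha\sim\chi_3$, $D$ exponential of rate $f(0)\sqrt{2/\pi}$, and $Y\sim N(0,\sigma_*^2)$.

Define also $k=Z^{-T}z_{j_*}$ and $k'=Z^{-T}W_\nu u/\sqrt n$. Their first entries are $k_1=-\langle z_{j_*},u\rangle/\alpha_1$ and $k_1'=-Y_n/\alpha_1$. By (17), Lemma 3(a) and $E\alpha_l^{-2}=1$, the entries of $k'$ and of each $Z^{-T}z_j$, $j>d$, have second moments given $\mathcal F$ that are uniformly $O_p(1)$. With probability arbitrarily close to one, $j_*$ belongs to a set of bounded size determined by $\mathcal F$. Consequently, for any $\mathcal F$-measurable weights $\upsilon_l\ge0$,
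$$\sum_l\upsilon_l(k_l^2+k_l'^2)=O_p\Big(\sum_l\upsilon_l\Big).\tag{19}$$

*Step 3: the neighboring vertex.* Let $Z_*$ and $X_*^\perp$ have rows $z_i$ and $x_i^\perp$, for $i=j_*,2,\dots,d$. By (19),
$$Z_*^{-1}=Z^{-1}-Z^{-1}e_1(k-e_1)^T/k_1$$
has norm $O_p(\sqrt d)$. Lemma 3(a), (9), (17) and Gaussian concentration give
$$\sup_{\mathcal B\in\mathcal K}\|X_*^\perp\mathcal B\|=O_p(\sqrt d),\quad\sup_{\mathcal B\in\mathcal K}\langle\nu,\mathcal B\rangle=O_p(\sqrt{nd}),\quad\max_i\sup_{\mathcal B\in\mathcal K}\langle x_i,\mathcal B\rangle=O_p(\sqrt{d+\log n}).\tag{20}$$
By the rank bounds in Lemma 1, these estimates apply to all the Taylor remainders below.

Put $u_0=D_nu/n$. On the ball of radius $2\|u_0\|$, the map $u'\mapsto u_0-Z_*^{-1}X_*^\perp h(u')$ has Lipschitz constant $O_p(d/n)$. With probability tending to one it has a fixed point $u_*$, and $\|u_*-u_0\|=O_p(d/n^2)$. At $\mathcal A_*=\mathcal A+u_*+h(u_*)\in\mathbb B$, the residuals $j_*,2,\dots,d$ vanish. Uniformly in $i$,
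$$R_i(\mathcal A_*)=R_i-\langle z_i,u_0\rangle+o_p(1/n).$$
Thus $nR_1(\mathcal A_*)=\alpha_1D_n+o_p(1)$, and by (18) the remaining residuals keep their signs. It follows that
$$\begin{aligned}L(\mathcal A_*)-L(\mathcal A)&=(\tau-w_1)R_1(\mathcal A_*)-\langle\nu,h(u_*)\rangle\\&=n^{-3/2}\{x\alpha_1D_n-Y_nD_n^2/2+o_p(1)\}.\end{aligned}$$
The conditional probability of $\mathcal E_2$ therefore has lower limit at least $P(x\alpha<YD/2)$.

*Step 4: the multipliers at the neighboring vertex.* Replace $w_1$ by $\tau$, and add a vector $\psi$ to $(w_{j_*},w_2,\dots,w_d)$. The tangent space at $\mathcal A_*$ is the range of $\mathrm{Id}+Dh(u_*)$. The stationarity equation there is
$$\{Z_*+X_*^\perp Dh(u_*)\}^T\psi=-Dh(u_*)^T\nu-\frac x{\sqrt n}\{z_1+Dh(u_*)^Tx_1^\perp\}.$$
Its leading part is $Z_*^T\psi^0=-W_\nu u_0-xz_1/\sqrt n$. Multiplying this by $Z^{-T}$ gives
$$\psi_1^0=-\frac{Y_nD_n-x\alpha_1}{\sqrt n\,\langle z_{j_*},u\rangle},\qquad\psi_l^0=-\psi_1^0k_l-\frac{D_nk_l'}{\sqrt n}\quad(l\ge2).$$
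By (19), $\|\psi^0\|=O_p(\sqrt{d/n})$. By (20), the omitted matrix has operator norm $O_p(\sqrt d/n)$, and the omitted right side has norm $O_p((d/n)^{3/2})$. The full matrix is therefore invertible with probability tending to one, and
$$\|\psi-\psi^0\|=O_p(d^2/n^{3/2})=o_p(n^{-1/2}).$$

For $2\le l\le d$, the distances $\mathrm{gap}_l$ from $w_l$ to $\{\tau-1,\tau\}$ are independent and uniform on $(0,1/2)$. Hence $\sum_l\mathrm{gap}_l^{-2}=O_p(d^2)$, and (19) gives
$$\sum_{l=2}^d(\psi_l/\mathrm{gap}_l)^2=O_p(d^2/n)=o_p(1).$$
These multipliers thus remain inside $(\tau-1,\tau)$.

The variables $\langle z_{j_*},u\rangle$ and $R_{j_*}$ have the same sign. So $\psi_1^0$ moves $w_{j_*}$ from its endpoint into the interval exactly when $Y_nD_n>x\alpha_1$. In that case, outside an event of probability $o(1)$, Lemma 4 shows that $\mathcal A_*$ is a second local minimizer. The conditional probability of $\mathcal E_1$ therefore has lower limit at least $P(x\alpha<YD)$.

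*Step 5: summing over the edges.* The same argument applies to each of the $d$ multipliers, and to the endpoint $\tau-1$ with $u$ reversed. Fix $B$, and consider the $2d$ events that a given multiplier lies within $B/\sqrt n$ of a given endpoint. By Lemma 5(d), the densities of one or two multipliers are uniformly $1+o(1)$. The pairwise intersections of these events thus have total probability $O(B^2\beta^2)$. Bonferroni's inequality and Fatou's lemma give, for $j=1,2$,
$$\liminf\frac{P_{\mathcal A,0}(\mathcal E_j)}{2\beta}\ge\int_0^BP(x\alpha<YD/j)\,dx.$$
As $B\to\infty$, the right side tends to
$$\frac{E(Y_+)\,E(D)\,E(\alpha^{-1})}j=\frac{\sigma_*}{j\sqrt{2\pi}\,f(0)}.$$
By (2), $\beta\sigma_*/\{\sqrt{2\pi}f(0)\}=(1+o(1))\kappa_n/\sqrt\pi$. This proves (8). ∎
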